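\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\I}{\mathbf I_D}
\newcommand{\W}{\mathsf W_2}
\newcommand{\N}{\mathcal N_D}
\newcommand{\Lt}{{\mathbb L_2}}
\newcommand{\rmd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mean}{\operatorname{mean}}

\title{Optimal Wasserstein bounds for denoising diffusion models\\
with noisy score: a short proof in discrete time}
\author{Claude}
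\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising diffusion probabilistic model (DDPM) turns Gaussian noise into an
approximate sample from a target distribution by repeatedly querying an
estimated score. Arsenyan, Vardanyan and Dalalyan showed that, in dimension $D$
and with step size $h$, the Wasserstein-2 discretization error is of order
$\sqrt D\,h$, and that centered noise in the queries is damped by a factor
$\sqrt h$. We give a short proof of their two main theorems that uses no
stochastic calculus. Bayes' formula shows that each exact denoising transition
is close to a Gaussian, and a tangent-line inequality makes the product of the
Lipschitz constants of the steps telescope. One argument covers both theorems,
for the same sampler and time grid, and yields smaller constants.
\end{abstract}

\section{Introduction}

We consider the problem of sampling from a distribution $P^*$ on $\R^D$ when
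estimates of the scores of its Gaussian smoothings are available. A DDPM
\cite{SWMG15,HJA20} starts from pure noise and lowers the noise level in small
steps, each of which costs one query to the estimator. Two questions arise: how
many steps are needed for a given accuracy, and how much randomness in the
answers can be tolerated?

Arsenyan, Vardanyan and Dalalyan \cite{AVD25} answered both in the
Wasserstein-2 distance, for two classes of targets that contain multimodal and
singular distributions. They couple the sampler with the time reversal of an
Ornstein--Uhlenbeck process and estimate the local error through a stochastic
differential equation for the score along that process. The accumulation of
errors is then studied separately for each part of the grid and each class.

The sampler, the assumptions and the conclusion can all be stated without a
diffusion process, and we show that the proof does not need one either. An
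exact denoising step is a draw from a posterior distribution with Gaussian
likelihood. For a step of size $h$, the curvature of the log-likelihood is
close to $1/(2h)$ and dominates that of the log-prior. The posterior is
therefore Gaussian up to a relative error of order $h$, that is, up to
$h\sqrt{hD}$ in Wasserstein distance. Errors between centered distributions add
in squares, so $1/h$ of them amount to $\sqrt D\,h$.

\paragraph{Contributions.}
\begin{itemize}
\item We bound the local error by applying a classical Gaussian inequality to
the explicit posterior density. Time reversal, It\^o's formula and stochastic
integrals are not used.
\item We obtain the amplification factor of the errors in closed form, by one
convexity argument for both classes of targets.
\item We deduce Theorems 2 and 3 of \cite{AVD25}, including their numerical
constants. The prefactors $e^{4bM/3}$ and $e^{2bM+1}$ improve to
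$(1+bM/4)e^{bM}$ and $(1+bM)e^{bM}$.
\end{itemize}

\paragraph{Related work.}
Wasserstein bounds of order $\sqrt{Dh}$, and a lower bound of order
$\sqrt D\,h$ for Gaussian targets, appear in \cite{GNZ25}. Besides
\cite{AVD25}, upper bounds of first order in $h$ were obtained in
\cite{WW24,Ste26,Koi26,Hir26}, under other assumptions or for other variants of
the sampler. Randomized scores in the probability flow ODE are treated in
\cite{VD27}. Section~\ref{sec:prior} compares the proofs and identifies the
ideas that we borrow. References to numbered items of \cite{AVD25} are to the
arXiv version of June 2025.

\paragraph{Notation.}
We write $\gamma^D=\N(0,\I)$ for the standard Gaussian law, $\|\cdot\|$ for the
Euclidean and operator norms, and $\|X\|_\Lt=(\E\|X\|^2)^{1/2}$. The order on
symmetric matrices is $\preccurlyeq$, and $\mathrm Df$ is the Jacobian of $f$ in
the space variable. The distance $\W(P,Q)$ is the minimum of $\|X-Y\|_\Lt$ over
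all couplings of $X\sim P$ and $Y\sim Q$. The translate of $P$ with mean zero
is denoted by $P^\circ$.

\section{Problem statement and conditions}

This section recalls the framework of \cite{AVD25} and isolates the property
that their two classes of targets have in common.

\subsection{The sampler with a randomized score}

Let $(X,\xi)\sim P^*\otimes\gamma^D$. For $\tau\ge0$, let $P^*_\tau$ be the law
of $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,\xi$. For $\tau>0$, it has a smooth positive
density $\pi(\tau,\cdot)$ with score $s(\tau,\cdot)=\nabla\log\pi(\tau,\cdot)$.
Given a grid $0=t_0<\dots<t_{K+1}=T$, put
\[
h_k=t_{k+1}-t_k,\quad \tau_k=T-t_k,\quad \alpha_k=e^{-\tau_k},\quad
\beta_k=\sqrt{1-\alpha_k^2},\quad u_k=\beta_k^2/\alpha_k^2=e^{2\tau_k}-1 .
\]
The sampler draws $Z_0\sim\gamma^D$ and iterates
\begin{equation}\label{eq:ddpm}
Z_{k+1}=(1+h_k)Z_k+2h_k\,\widetilde s(\tau_k,Z_k)+\sqrt{2h_k}\,\xi_{k+1},
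\qquad k=0,\dots,K .
\end{equation}
Here $\xi_{k+1}\sim\gamma^D$, and $\widetilde s(\tau,x)$ is the random answer of
the estimator to the query $(\tau,x)$. The randomness drawn at each step is
independent of the past. The law of $Z_{K+1}$ is denoted by $P^{\sf DDPM}$.

\subsection{Conditions on the target distribution}

\begin{assumption}\label{ass:1}
We have $\E\|X\|^2\le D$ and, for a function $\varphi$,
\[
\Var(X\mid X+\sigma\xi=y)\preccurlyeq\varphi(\sigma)\,\I
\qquad\text{for all }\sigma>0,\ y\in\R^D .
\]
\end{assumption}

The theorems of \cite{AVD25} concern the functions
\[
\varphi_1(\sigma)=\frac{\sigma^2}{1+m\sigma^2}
+\frac{bM^2\sigma^4}{(1+M\sigma^2)^2},
\qquad
\varphi_2(\sigma)=b\wedge\frac{\sigma^2}{(1-M\sigma^2)_+},
\]
with $m>0$ and $b,M\ge0$. The first is motivated by strongly log-concave laws
convolved with compactly supported ones, and the second by semi-log-concave laws
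with bounded support. We use them only through the following property.

\begin{definition}
Let $a,\bar a\ge1$ and $0\le G<\infty$. We call $\varphi$
\emph{$(a,\bar a,G)$-admissible} if
\begin{equation}\label{eq:adm}
\varphi(\sqrt u)\le\min\{a,\ \bar a u,\ u+u^2g(u)\}\qquad\text{for all }u>0,
\end{equation}
where $g:[0,\infty)\to[0,\infty)$ is continuous, $\int_0^\infty g=G$, and
$\psi(u)=\exp\big(\int_u^\infty g\big)$ is convex.
\end{definition}

Each bound in \eqref{eq:adm} is used once. The first gives contraction at high
noise levels, the second makes the posteriors nearly Gaussian, and the third
limits expansion at low noise levels. The next statement is checked in
Appendix~\ref{app:classes}.

\begin{proposition}\label{prop:classes}
The function $\varphi_1$ is
$\big(1\vee(\frac1m+b),\,1+\frac{bM}4,\,bM\big)$-admissible, and $\varphi_2$ is
$(1\vee b,\,1+bM,\,bM)$-admissible.
\end{proposition}

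\subsection{Conditions on the estimated score}

The bias and the fluctuations of the estimator are bounded separately, at the
noise levels where it is queried.

\begin{assumption}\label{ass:2}
For all $k\le K$ and $x\in\R^D$,
\[
\|\E\,\widetilde s(\tau_k,x)-s(\tau_k,x)\|\le\sqrt D\,\eps^b,\qquad
\|\widetilde s(\tau_k,x)-\E\,\widetilde s(\tau_k,x)\|_\Lt\le\sqrt D\,\eps^v .
\]
\end{assumption}

\section{Denoising in discrete time: preliminary considerations}
\label{sec:prelim}

We collect here the classical facts on which the proof rests.

\subsection{Tweedie's formulas}

Let $Y=\alpha U+\beta\xi$, where $\alpha,\beta>0$ and $\xi\sim\gamma^D$ is
independent of $U$. The density $p$ of $Y$ satisfies
\begin{align}
\nabla\log p(y)&=\frac{\alpha\,\E[U\mid Y=y]-y}{\beta^2}
=-\frac{\E[\xi\mid Y=y]}{\beta},\label{eq:tw1}\\
\nabla^2\log p(y)&=\frac{\alpha^2}{\beta^4}\Var(U\mid Y=y)-\frac1{\beta^2}\,\I ;
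\label{eq:tw2}
\end{align}
see \cite{Efr11}. Both follow by differentiating
$p(y)\propto\E\exp(-\|y-\alpha U\|^2/(2\beta^2))$ under the expectation. Under
Assumption~\ref{ass:1}, formula \eqref{eq:tw2} gives, for all $k\le K$ and $x$,
\begin{equation}\label{eq:hess}
-\frac1{\beta_k^2}\,\I\preccurlyeq\mathrm Ds(\tau_k,x)\preccurlyeq
\frac1{\beta_k^2}\Big(\frac{\varphi(\sqrt{u_k})}{u_k}-1\Big)\I .
\end{equation}

\subsection{Centering and mixing in Wasserstein distance}

Expanding the square in the transport cost shows that
\begin{equation}\label{eq:center}
\W^2(P,Q)=\|\mean(P)-\mean(Q)\|^2+\W^2(P^\circ,Q^\circ).
\end{equation}
Moreover, $\W^2$ is jointly convex, since a mixture of couplings is a coupling
of the mixtures \cite[Theorem 4.8]{Vil09}. Thus, for Markov kernels
$y\mapsto R_y$ and $z\mapsto Q_z$ and any random pair $(Y,Z)$,
\begin{equation}\label{eq:mix}
\W^2(\E R_Y,\E Q_Z)\le\E\,\W^2(R_Y,Q_Z).
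\end{equation}

\subsection{Distributions with nearly constant curvature}

Let $\nu=\N(c,v\I)$, and let $\mu$ have a smooth positive density and a finite
second moment. The Gaussian transport inequality \cite{Tal96} and the Gaussian
logarithmic Sobolev inequality \cite{Gro75} state, respectively, that
\begin{equation}\label{eq:WI}
\W^2(\mu,\nu)\le2v\,\mathsf{KL}(\mu\,\|\,\nu)
\le v^2\int\Big\|\nabla\log\frac{\rmd\mu}{\rmd\nu}\Big\|^2\rmd\mu .
\end{equation}
We need the following consequence, proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $U\sim\mu$ have a finite second moment and a density $e^{-V}$, with $V$
smooth. If $v>0$ and $\|\I-v\nabla^2V\|\le\eta$ everywhere, then
\[
\W\big(\mu^\circ,\N(0,v\I)\big)\le\eta\,\|U-\E U\|_\Lt .
\]
\end{lemma}

\section{Main results: one bound for both settings}

We use the grid of \cite{AVD25}, which is arithmetic at first and geometric
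afterwards. Given $a\ge1$ and $T_1>0$, set $L=\log(6a)$ and
$\delta=\frac12e^{-2T_1}$, and choose an integer
\begin{equation}\label{eq:K0}
K_0\ge7T_1L+4L\log L .
\end{equation}
Put $K=2K_0$, $T=t_{K+1}=T_1+L/2$ and
\begin{equation}\label{eq:grid}
t_j=\frac{jT_1}{K_0},\qquad
t_{K_0+j}=T-\frac L2\Big(\frac{2\delta}L\Big)^{j/K_0},\qquad j=0,\dots,K_0 .
\end{equation}
The last step is $h_K=\delta$. We write $\bar h=\max_{k<K}h_k$ and
$h_{\max}=\max_{k\le K}h_k=\bar h\vee\delta$.

\subsection{Targets with an admissible function}

\begin{theorem}\label{th:general}
Let Assumption~\ref{ass:1} hold with an $(a,\bar a,G)$-admissible $\varphi$, let
the grid be given by \eqref{eq:K0}--\eqref{eq:grid}, and let
Assumption~\ref{ass:2} hold. Then $\bar h\le L(\log L+2T_1)/(2K_0)$ and
\[
\W(P^*,P^{\sf DDPM})\le e^{G}\Big\{2e^{-T_1}+7\bar a\sqrt{6a}\,\bar h
+\sqrt{6a}\,\big(5\eps^b+3h_{\max}^{1/2}\eps^v\big)\Big\}\sqrt D .
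\]
\end{theorem}

The proof is given in Appendices~\ref{app:main} and~\ref{app:lemmas}.

\subsection{Convolved log-concave targets and semi-log-concave targets}

\begin{theorem}[{\cite[Theorems 2 and 3]{AVD25}}]\label{th:avd}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, with the grid
\eqref{eq:K0}--\eqref{eq:grid}, in one of the following cases:
\begin{itemize}
\item[\rm(i)] $\varphi=\varphi_1$, $a=1\vee(\frac1m+b)$ and $\Lambda=e^{4bM/3}$;
\item[\rm(ii)] $\varphi=\varphi_2$, $a=1\vee b$ and $\Lambda=e^{2bM+1}$.
\end{itemize}
Then
\begin{equation}\label{eq:avd}
\W(P^*,P^{\sf DDPM})\le\Lambda\Big\{2e^{-T_1}+7\sqrt{6a}\,h_{\max}
+4\sqrt{6a}\,\big(2\eps^b+h_{\max}^{1/2}\eps^v\big)\Big\}\sqrt D .
\end{equation}
\end{theorem}

Indeed, Theorem~\ref{th:general} gives \eqref{eq:avd} with $\bar ae^G$ in place
of $\Lambda$. By Proposition~\ref{prop:classes}, this factor is
$(1+bM/4)e^{bM}\le e^{5bM/4}$ in case (i) and $(1+bM)e^{bM}\le e^{2bM}$ in
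case (ii). Two details of the statements printed in \cite{AVD25} call for a
comment.

\begin{remark}[The parameter $a$]
In case (i), the printed statement has $a=\frac1m+b$, whereas its proof
\cite[Appendix C.2]{AVD25} takes $a=1\vee(\frac1m+b)$. We follow the proof,
which excludes no target. Some lower bound on $a$ is necessary. Take
$P^*=\N(0,a\I)$, $m=1/a$, $b=0$, the exact score, $\log(6a)=1/(4T_1)$ and
$K_0=2$, and let $T_1\to\infty$. Condition \eqref{eq:K0} holds. The first two
steps multiply the state by factors of modulus at least $T_1/2-1$, and the
other three by factors tending to one. The left side of \eqref{eq:avd} is then
at least of order $T_1^2\sqrt D$, while the right side is $O(T_1\sqrt D)$.
\end{remark}

\begin{remark}[The last step]
The printed statements include the estimate $h_{\max}\le L(\log L+2T_1)/K_0$.
Theorem~\ref{th:general} proves it, with a factor two to spare, for all steps but
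the last. The last step $\delta$ does not depend on $K_0$, so the estimate
extends to it only when $\delta$ is small enough. This is so for the choice
$T_1=\log K_0$ made in \cite[Remark 4]{AVD25}. Inequality \eqref{eq:avd} holds
without this restriction.
\end{remark}

\section{Relation to prior work: comparison of the proofs}\label{sec:prior}

The arguments closest to ours fall into three groups.

The first uses a \textbf{synchronous coupling in continuous time}. It includes
\cite{AVD25}, from which we keep the Hessian bounds \eqref{eq:hess}, their use
in bounding the Lipschitz constant of a step, the coupling at initialization,
and the form of the recursion for the squared distance. That recursion is in
the tradition of the mean-square analysis of numerical schemes \cite{MT04}. The
local estimate of \cite[Lemma 13]{AVD25} needs the time-reversal theorem
\cite{And82}, the equation for the score process \cite{CDS25}, It\^o's isometry
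and, for the last step, a singular double integral. Here Bayes' formula and
Lemma~\ref{lem:gauss} replace the first three, and an independent coupling
handles the last step. We also unroll the recursion only once, and a telescoping
product replaces the estimates of the expansion rates made for each class.

Koike \cite{Koi26} simplifies the continuous-time argument by working with the
F\"ollmer process, whose drift is a martingale. His conditions cover $\varphi_1$
and $\varphi_2$ and many schedules. His results concern the ancestral sampler,
do not separate $\eps^v$ from $\eps^b$ and, as he notes, depend less favorably on
$m$, $M$ and $b$ than those of \cite{AVD25}. Hiro \cite{Hir26} uses the
martingale of posterior means and It\^o's isometry to obtain a bound in terms
of the intrinsic dimension, with a prefactor exponential in the inverse of the
stopping time.

The second group \textbf{converts a divergence bound into a Wasserstein bound}.
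In particular, \cite{Koi26} also establishes a transport inequality for the
output law of the sampler, under a Lipschitz-type condition on the learned
score. We apply a transport inequality only to the Gaussian increment of one
step. It holds there unconditionally, so $\widetilde s$ need not be regular.

The third group \textbf{compares reverse transitions with Gaussians in discrete
time}. This viewpoint underlies the training objective of \cite{SWMG15,HJA20}.
It leads to guarantees in total variation in \cite{LWCC24} and in
Kullback--Leibler divergence in \cite{RP25}. We adopt it, but make the comparison
in $\W$ after centering. The chain of inequalities \eqref{eq:WI} is well known;
see \cite{OV00}. So is the control of Lipschitz constants along the heat flow by
the exponential of an integrated Hessian bound \cite{KM12,MS23}. The convexity of
$\psi$ is what carries that control over to the Euler scheme without a loss in
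the exponent. We have not seen this device, or this use of \eqref{eq:WI}, in
earlier analyses of DDPMs.

\section{Conclusion}

The rate $\sqrt D\,h$ and the robustness to centered noise both come from the
decomposition \eqref{eq:center}: errors in the means of the transitions add
linearly, and all other errors add in squares. Tweedie's formula bounds the
former, and the curvature of the posterior bounds the discretization part of
the latter. The sampler enters only through the mean and the centered law of
one step, so the method may be useful for other schemes. We do not address
whether the factor $e^{bM}$ is necessary.

\appendix

\section{Admissibility of the two classes}\label{app:classes}

We prove Proposition~\ref{prop:classes}. The bound $\varphi\le a$ is clear in
both cases. If $bM=0$, then $\varphi(\sqrt u)\le u$ and $g=0$ works, so assume
$bM>0$. Since $\psi'=-g\psi$, the function $\psi$ is convex when $g\psi$ is
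nonincreasing. This holds on every interval where $g$ is nonincreasing.

For $\varphi_1$, take $g(u)=bM^2/(1+Mu)^2$. This function is decreasing, has
integral $bM$, and satisfies $ug(u)\le bM/4$. Hence
$\varphi_1(\sqrt u)\le u+u^2g(u)\le(1+bM/4)u$.

For $\varphi_2$, the two terms of the minimum meet at $u_*=b/(1+bM)$. The ratio
$\varphi_2(\sqrt u)/u$ is largest there and equals $1+bM$. Take the continuous
function
\[
g(u)=\frac{(\varphi_2(\sqrt u)-u)_+}{u^2}=
\begin{cases}M/(1-Mu),&u\le u_*,\\ (b-u)_+/u^2,&u\ge u_*.\end{cases}
\]
On $[0,u_*]$, the function $\psi$ is proportional to $1-Mu$, so $g\psi$ is
constant. Beyond $u_*$, the function $g$ is nonincreasing. The integrals of $g$
over the two pieces are $\log(1+bM)$ and $bM-\log(1+bM)$, with sum $bM$. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

The map $f(x)=x-v\nabla V(x)$ is $\eta$-Lipschitz. Let $c=f(\E U)$ and
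$\nu=\N(c,v\I)$, so that $v\nabla\log(\rmd\mu/\rmd\nu)=f-c$. By
\eqref{eq:center} and \eqref{eq:WI},
\[
\W(\mu^\circ,\nu^\circ)\le\W(\mu,\nu)\le\|f(U)-f(\E U)\|_\Lt
\le\eta\,\|U-\E U\|_\Lt ,
\]
as claimed. \qed

\section{Proof of the main result}\label{app:main}

The hypotheses of Theorem~\ref{th:general} are in force from now on. The three
lemmas stated here are proved in Appendix~\ref{app:lemmas}.

\subsection{Main recursion}

We first record what is needed about the step sizes. Recall that
$h_K=\delta\le\frac12$.

\begin{lemma}\label{lem:grid}
We have $\bar h\le L(\log L+2T_1)/(2K_0)\le\frac17$. Moreover,
$h_k\le\beta_k^2$ for $k\le K$, and $h_k\le\frac43\bar h\,\beta_{k+1}^2$ for
$k<K$.
\end{lemma}

Fix $k\le K$. Draw $(Y',\xi)\sim P^*_{\tau_{k+1}}\otimes\gamma^D$ and set
\begin{equation}\label{eq:pair}
Y=e^{-h_k}Y'+\sqrt{1-e^{-2h_k}}\;\xi ,
\end{equation}
so that $Y\sim P^*_{\tau_k}$. Let $R_y$ be the law of $Y'$ given $Y=y$. This is
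the exact denoising transition: $\E R_Y=P^*_{\tau_{k+1}}$. With the true score,
the transition of the sampler from $y$ would have mean and centered law
\[
F_k(y)=(1+h_k)y+2h_k\,s(\tau_k,y),\qquad \nu_k=\N(0,2h_k\I).
\]

\begin{lemma}\label{lem:step}
Let $c_k=\frac83\bar a\bar h\sqrt{2h_k}$ for $k<K$, and $c_K=2\sqrt\delta$. Then
\[
\|\mean(R_Y)-F_k(Y)\|_\Lt\le h_k^2\sqrt D,\qquad
\E\,\W^2(R_Y^\circ,\nu_k)\le c_k^2D .
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
The map $F_k$ is $\lambda_k$-Lipschitz, where $\lambda_k=1-\frac23h_0$ for
$k<K_0$ and $\lambda_k=e^{h_k}\psi(u_{k+1})/\psi(u_k)$ for $K_0\le k\le K$.
\end{lemma}

Let $Q_z$ be the law of $Z_{k+1}$ given $Z_k=z$. By \eqref{eq:ddpm} and
Assumption~\ref{ass:2},
\[
\|\mean(Q_z)-F_k(z)\|\le2h_k\eps^b\sqrt D,\qquad
\W(Q_z^\circ,\nu_k)\le2h_k\eps^v\sqrt D .
\]
Put $x_k=D^{-1/2}\,\W(P^*_{\tau_k},\operatorname{Law}(Z_k))$, and let $(Y,Z)$ be
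an optimal coupling of these two laws. By \eqref{eq:mix} and \eqref{eq:center},
\[
Dx_{k+1}^2\le\E\|\mean(R_Y)-\mean(Q_Z)\|^2+\E\,\W^2(R_Y^\circ,Q_Z^\circ).
\]
Apply the triangle inequality through $F_k(Y)$ and $F_k(Z)$ in the first term,
and through $\nu_k$ in the second. Lemmas~\ref{lem:step} and~\ref{lem:lip} give
\begin{equation}\label{eq:rec}
x_{k+1}^2\le(\lambda_kx_k+B_k)^2+C_k^2,\qquad
B_k=h_k^2+2h_k\eps^b,\quad C_k=c_k+2h_k\eps^v .
\end{equation}

\subsection{Proof of Theorem~\ref{th:general}: summing the errors}

Let $w_k=\lambda_k\cdots\lambda_K$ and $w_{K+1}=1$. Multiply \eqref{eq:rec} by
$w_{k+1}^2$. Since $\sqrt{(p+q)^2+r^2}\le p+\sqrt{q^2+r^2}$ for $p\ge0$,
induction on $n\le K+1$ yields
\begin{equation}\label{eq:unroll}
w_nx_n\le\sum_{k<n}w_{k+1}B_k
+\Big(w_0^2x_0^2+\sum_{k<n}w_{k+1}^2C_k^2\Big)^{1/2}.
\end{equation}

\paragraph{The weights.}
Put $A=e^G\sqrt{6a}=e^{G+\tau_{K_0}}$. For $k\ge K_0$, the product telescopes:
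\[
w_k=e^{\tau_k}\psi(0)/\psi(u_k)\le e^{G+\tau_k}=Ae^{-(t_k-T_1)}.
\]
For $k\le K_0$, it follows that $w_k\le A\lambda_0^{K_0-k}$. Hence, for $p=1,2$,
\[
\sum_{k\le K}h_k\Big(\frac{w_{k+1}}A\Big)^p
\le\frac{h_0}{1-\lambda_0^p}+\int_0^\infty e^{-pt}\,\rmd t .
\]
As $1-\lambda_0=\frac23h_0$ and $1+\lambda_0\ge\frac95$, this gives
\begin{equation}\label{eq:weights}
\sum_{k\le K}h_kw_{k+1}\le\tfrac52A,\qquad
\sum_{k\le K}h_kw_{k+1}^2\le\tfrac43A^2 .
\end{equation}

\paragraph{The endpoints.}
Couple $\alpha_0X+\beta_0\xi$ with $\xi$. Since
$\alpha_0^2=e^{-2T_1}/(6a)\le\frac16$,
\[
x_0^2\le\alpha_0^2+(1-\beta_0)^2=\frac{2\alpha_0^2}{1+\beta_0}
\le\frac{17}{16}\cdot\frac{e^{-2T_1}}{6a}.
\]
With $w_0\le A$ and $c_K^2=2e^{-2T_1}$, we obtain
$(w_0^2x_0^2+c_K^2)^{1/2}\le\frac74e^{G-T_1}$. Also
$h_K^2=\delta^2\le\frac14e^{-T_1}$.

\paragraph{The total.}
Take $n=K+1$ in \eqref{eq:unroll}, so that the left side is
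$D^{-1/2}\,\W(P^*,P^{\sf DDPM})$. By \eqref{eq:weights}, the first sum is at most
\[
\tfrac14e^{-T_1}+\tfrac52A\,(\bar h+2\eps^b).
\]
By Minkowski's inequality and \eqref{eq:weights}, the square root is at most
\[
(w_0^2x_0^2+c_K^2)^{1/2}
+\tfrac2{\sqrt3}A\Big(\tfrac{8\sqrt2}3\,\bar a\bar h+2h_{\max}^{1/2}\eps^v\Big)
\le\tfrac74e^{G-T_1}+A\Big(\tfrac92\,\bar a\bar h+3h_{\max}^{1/2}\eps^v\Big).
\]
Adding the two bounds and using $\bar a\ge1$ and $G\ge0$ proves the theorem.
\qed

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:grid}: steps and noise levels}

Note that $L\ge\log6>1$, and put $r=(\log L+2T_1)/K_0$. Condition \eqref{eq:K0}
gives $rL/2\le\frac17$. For $k<K_0$, we have $h_k=T_1/K_0\le rL/2$. Since
$\tau_{K_0+j}=\frac L2e^{-rj}$ for $0\le j\le K_0$, we also have
$h_k=(1-e^{-r})\tau_k\le rL/2$ for $K_0\le k<K$. This proves the first claim.

The function $1-e^{-2\tau}$ is increasing and concave, and exceeds $\frac34$ at
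$\tau=\frac34$. Hence $\beta_k^2\ge\tau_k\wedge\frac34\ge h_k$. For the last
claim, it therefore suffices to show that $h_k/\tau_{k+1}\le\frac43\bar h$ for
$k<K$. This holds for $k\le K_0$, because then
$\tau_{k+1}\ge\frac12\log6-\frac17>\frac34$. For $K_0\le k<K$, the ratio does not
depend on $k$. \qed

\subsection{Proof of Lemma~\ref{lem:step}: the posterior is nearly Gaussian}

Write $h=h_k\le\frac12$. Both $Y$ and $Y'$ have second moment at most $D$,
because $X$ does.

\paragraph{The mean.}
Formula \eqref{eq:tw1}, applied to \eqref{eq:pair}, gives
$\mean(R_y)=e^hy+2\sinh(h)\,s(\tau_k,y)$. Thus
\[
\mean(R_Y)-F_k(Y)=(e^h-1-h)\,Y+2(\sinh h-h)\,s(\tau_k,Y).
\]
For $h\le\frac12$, the two coefficients lie in $[0,0.6h^2]$ and $[0,0.4h^3]$.
The last expression in \eqref{eq:tw1}, applied to $\alpha_kX+\beta_k\xi$, and
Lemma~\ref{lem:grid} give $\|s(\tau_k,Y)\|_\Lt\le\sqrt D/\beta_k\le\sqrt{D/h}$.
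The first claim follows.

\paragraph{The centered law.}
The conditional mean is the best predictor of $Y'$ from $Y$. With
$\rho=1-e^{-2h}\le2h$, this yields
\begin{equation}\label{eq:mmse}
\E\|Y'-\mean(R_Y)\|^2\le\E\|Y'-e^{-h}Y\|^2\le\rho^2D+(1-\rho)\rho D\le2hD .
\end{equation}
For $k=K$, couple $R_Y^\circ$ and $\nu_K$ independently. By \eqref{eq:mmse}, the
expected cost is at most $2\delta D+2\delta D=c_K^2D$.

For $k<K$, Bayes' formula shows that $R_y$ has density $e^{-V}$, where
\[
V(x)=-\log\pi(\tau_{k+1},x)+\frac{\|x-e^hy\|^2}{2(e^{2h}-1)}+\text{const}.
\]
Consequently,
\[
\I-2h\nabla^2V=2h\,\mathrm Ds(\tau_{k+1},\cdot)
+\Big(1-\frac{2h}{e^{2h}-1}\Big)\I .
\]
The scalar in parentheses lies in $[0,2h]$, since $2h\le e^{2h}-1\le2he^{2h}$. By
\eqref{eq:hess} and $\varphi(\sqrt u)\le\bar au$, the eigenvalues of
$\beta_{k+1}^2\mathrm Ds(\tau_{k+1},\cdot)$ lie in $[-1,\bar a-1]$. As
$\beta_{k+1}\le1\le\bar a$, Lemma~\ref{lem:grid} gives
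\[
\|\I-2h\nabla^2V\|\le2h\bar a/\beta_{k+1}^2\le\tfrac83\,\bar a\bar h .
\]
Apply Lemma~\ref{lem:gauss} to $R_y$ with $v=2h$, square, and average over $y$
using \eqref{eq:mmse}. The result is
$\E\,\W^2(R_Y^\circ,\nu_k)\le(\frac83\bar a\bar h)^2\,2hD=c_k^2D$. \qed

\subsection{Proof of Lemma~\ref{lem:lip}: contraction, then telescoping}

It suffices to show that the eigenvalues of the symmetric matrix
$\mathrm DF_k=(1+h_k)\I+2h_k\mathrm Ds(\tau_k,\cdot)$ lie in
$[-\lambda_k,\lambda_k]$. By \eqref{eq:hess}, they are at least
$1-2h_k/\beta_k^2$.

Let $k<K_0$. Then $h_k=h_0\le\frac17$, $a\alpha_k^2\le\frac16$ and
$z=\beta_k^{-2}\in[1,\frac65]$, so the eigenvalues are positive. By
\eqref{eq:hess} and $\varphi\le a$, they are at most
\[
1+h_0+2h_0(a\alpha_k^2z^2-z)\le1+h_0\big(1-2z+\tfrac13z^2\big)\le1-\tfrac23h_0 .
\]

Let $k\ge K_0$. Since $h_k\le\beta_k^2$, the eigenvalues are at least
$-1\ge-\lambda_k$. By \eqref{eq:hess} and $\varphi(\sqrt u)\le u+u^2g(u)$, they
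are at most
\[
1+h_k+\frac{2h_k}{\alpha_k^2}\,g(u_k)
\le e^{h_k}\big\{1+(u_k-u_{k+1})\,g(u_k)\big\}
\le e^{h_k}\,\frac{\psi(u_{k+1})}{\psi(u_k)} .
\]
The first inequality holds because
$e^{h_k}(u_k-u_{k+1})=2\sinh(h_k)/\alpha_k^2\ge2h_k/\alpha_k^2$. The second says
that the convex function $\psi$ lies above its tangent at $u_k$, whose slope is
$-g(u_k)\psi(u_k)$. \qed

\end{document}
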